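\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\maj}{maj}
\newcommand{\draw}{\mathtt{Draw}}
\newcommand{\soa}{\texttt{SOA}\xspace}
\newcommand{\alg}{\texttt{Rep-Learn}\xspace}

\title{The Mistake Bound of Replicable Online Classification}
\author{Claude}
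\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online classification under a replicability constraint. An adversary fixes distributions $\cD_1,\ldots,\cD_T$, and the learner is run twice, with the same random seed, on independent streams whose $t$-th examples are drawn from $\cD_t$. With probability $1-\rho$ the two runs must publish the same hypothesis in every round. Known algorithms for this model yield mistake bounds that are polynomial in $T$, and do not cover general infinite classes. We show that every class of Littlestone dimension $d$ has a replicable learner that makes $\tilde O(d^3(d+\log T)/\rho^2)$ mistakes on every realizable sequence, where $\tilde O$ hides powers of $\log(d\log T/\rho)$. We also show that for every class with $d\ge 2$, small $\rho$ and $T\ge (d/\rho)^6$, every replicable learner makes $\Omega(d^3\log T/\rho^2)$ mistakes in expectation. So the Littlestone dimension characterizes replicable online learnability. If in addition $T\ge 2^d$, it determines the optimal mistake bound of each class up to the hidden factors.
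\end{abstract}

\section{Introduction}
A learning algorithm is \emph{replicable} if repeating it on fresh data, with the same random seed, is likely to reproduce its output exactly \cite{ILPS,GKM}. This allows an independent party to verify a published model without access to the original data. For binary classification from i.i.d.\ examples, the power of replicable algorithms is qualitatively understood. They are closely tied to differentially private algorithms \cite{BGH,KKMV}, and the classes they learn are those of finite Littlestone dimension \cite{ALMM,BLM,GKM}.

Much less is known when the data drifts and the model is updated as the data arrives. Ahmadi, Bhandari and Blum \cite{ABB} introduced \emph{adversarial replicability} for this situation. Each round has its own distribution, and two runs must agree on their entire sequence of decisions. They gave algorithms with sublinear regret for experts and for linear optimization, and proposed carrying other problems from i.i.d.\ replicability over to their model. For classification, to our knowledge, even the qualitative question has remained open. Which classes can be learned online by a replicable algorithm, and with how many mistakes?

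We answer this question in the realizable setting (see Section~\ref{sec:setup} for the definitions):
\begin{itemize}
\item Every class of Littlestone dimension $d$ has a $\rho$-replicable online learner that makes $\tilde O(d^3(d+\log T)/\rho^2)$ mistakes in $T$ rounds (Theorem~\ref{thm:upper}).
\item For every class of Littlestone dimension $d\ge2$, small $\rho$ and $T\ge(d/\rho)^6$, every $\rho$-replicable online learner makes $\Omega(d^3\log T/\rho^2)$ mistakes in expectation on some realizable sequence (Theorem~\ref{thm:lower}).
\end{itemize}
A class of infinite Littlestone dimension forces $T/2$ expected mistakes on any learner. So the replicably online learnable classes are exactly the Littlestone classes. Without replicability the optimal mistake bound is $\Theta(d)$ \cite{Lit}. Over long horizons replicability raises it to $\tilde\Theta(d^3\log T/\rho^2)$, whatever other structure the class has.

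A related algorithm is the private online learner of Golowich and Livni \cite{GL}. Their idea is to make \emph{global stability} work online. Copies of a learner that see different random parts of an arbitrary stream are made to share a common hypothesis. That hypothesis is published lazily, so a cost is paid only when it is replaced, and a potential bounds the number of replacements. Their copies agree in each round separately, with frequency $2^{-O(2^d)}$. Our learner also publishes lazily, and two copies of it agree on the whole trajectory with probability $1-\rho$.

\subsection{Related work}
Replicability in sequential problems was first studied for stochastic bandits \cite{EKK}. The closest work to ours is \cite{ABB}. Its algorithms update on a fixed schedule of blocks, and their regret is polynomial in $T$ (of order $T^{5/6}$ for linear optimization). Its lower bound of $\Omega(\sqrt{T\log n}/\rho)$ for $n$ experts relies on noisy losses, and does not apply to realizable sequences.

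For private online classification, \cite{GL} proved a mistake bound that is logarithmic in $T$ and doubly exponential in $d$, and Lyu \cite{Lyu} made the dependence on $d$ polynomial. Logarithmic lower bounds appear in \cite{CLNSS,DSS,LWY}. From these we borrow the use of an uninformative filler example, and from \cite{LWY} the concatenation of hard instances along a shattered tree. The general conversion from privacy to replicability \cite{BGH} assumes i.i.d.\ data and draws the whole output after seeing the whole input, so it does not yield online learners.

Several of our tools come from earlier work. Lazy sampling from exponential weights appears in \cite{GVW}, and Asi et al.\ \cite{AFKT} combined it with the sparse vector technique for finitely many experts. Dyadic counts are standard in continual release \cite{DNPR,CSS}. For infinite classes we use the rank, witness sets and rank-dependent weights that Moran and Yan \cite{MY} introduced for private PAC learning. We also adapt their counting argument, which is based on the good sets of \cite{MS}. They select candidates separately for each labelling of the sample, so their candidate set grows with the sample. We select by loss, which makes the number of candidates independent of the sample size.

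\section{Preliminaries}
Throughout, the domain $\cX$ is countable, which avoids questions of measurability, and $\cH\subseteq\{0,1\}^{\cX}$.

\subsection{Online Learning}
In round $t=1,\ldots,T$ the learner publishes a hypothesis $h_t:\cX\to\{0,1\}$, not necessarily in $\cH$, and then receives an example $(x_t,y_t)$. It makes a \emph{mistake} if $h_t(x_t)\ne y_t$. The horizon $T$ is known. A sequence of examples is \emph{realizable} if some $h\in\cH$ labels all of it correctly.

\paragraph{Littlestone dimension.}
Consider a complete binary tree whose internal nodes carry points of $\cX$, with the two edges leaving each such node marked $0$ and $1$. Each root-to-leaf path spells out a sequence of examples. The class $\cH$ \emph{shatters} the tree if all these sequences are realizable. The largest depth of a shattered tree is $\Ldim(\cH)$, and $\Ldim(\emptyset)=-1$. If a point splits a class into two parts of dimension at least $k$, then the class has dimension at least $k+1$. The VC dimension is at most the Littlestone dimension.

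\paragraph{The Standard Optimal Algorithm.}
Littlestone's deterministic learner \soa \cite{Lit} makes at most $\Ldim(\cH)$ mistakes on every realizable sequence. We extend it arbitrarily to other sequences.

\subsection{Correlated Sampling}
For distributions on a countable set, write $\TV(p,q)=\frac12\|p-q\|_1$ and $\Hel(p,q)=\|\sqrt p-\sqrt q\|_2$. Then $\TV\le\Hel$, and $\Hel^2$ is subadditive over product distributions. The following tool was brought to replicability in \cite{GKM,BGH}.

\begin{lemma}[\cite{KT,AS}]\label{lem:draw}
Let $\omega$ assign independent standard exponential variables to the elements of a countable set. For a finitely supported distribution $p$, let $\draw(p,\omega)$ be the element $f$ that minimizes $\omega(f)/p(f)$. Then $\draw(p,\omega)$ has law $p$, and $\Pr[\draw(p,\omega)\ne\draw(q,\omega)]\le2\TV(p,q)$.
\end{lemma}

\subsection{Ranks}
Let $d=\Ldim(\cH)\ge1$. The following notions are from \cite{MY}. For a function $f:\cX\to\{0,1\}$ and a set $A\subseteq\cX$, let $\cH[f,A]$ consist of the members of $\cH$ that agree with $f$ on $A$. For $0\le r\le d$ put
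\[
\cF_r=\bigl\{f:\ \Ldim(\cH[f,A])\ge j\text{ for all }0\le j\le r\text{ and all }|A|\le d+1-j\bigr\}.
\]
Write $\cF=\cF_0$, and note that $\cH\subseteq\cF$. The \emph{rank} $\rk f$ of $f\in\cF$ is the largest $r$ with $f\in\cF_r$. For each $f$ of rank $r$ fix a \emph{witness} $A_f$ with
\[
|A_f|\le d-r\qquad\text{and}\qquad\Ldim(\cH[f,A_f])\le r.
\]
For $r<d$ it exists because $f\notin\cF_{r+1}$, and for $r=d$ we take the empty set. Let $Q_f$ be the set of $g\in\cF$ that agree with $f$ on $A_f$.

Fix $D\ge2(d+1)$. A finite family $G$ of at least two functions is \emph{good} if at every point one of the two labels is given by fewer than $|G|/D$ members. Its pointwise majority is denoted $\maj G$.

\begin{lemma}[essentially \cite{MY}]\label{lem:rank}
The set $\cF$ is countable, and the following hold.
\begin{enumerate}
\item $\Ldim(\cF_s)\le d-s$, and $\Ldim(Q_f\cap\cF_s)\le\rk f-s$ whenever $s\le\rk f$.
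\item A family of Littlestone dimension at most $k$ with no good subfamily has at most $D^k$ members.
\item If $G\subseteq\cF_s$ is good, then $s<d$ and $\maj G\in\cF_{s+1}$. On any set of at most $d+1$ points, at least two members of $G$ agree with $\maj G$.
\end{enumerate}
\end{lemma}
We include a proof in Section~\ref{prf:rank}.

\section{Problem Setup}\label{sec:setup}
A randomized online learner $\mathcal A$ maps a sequence $S$ of $T$ examples and a seed $\xi$ to a sequence $\mathcal A(S,\xi)=(h_1,\ldots,h_T)$, where $h_t$ depends only on $\xi$ and the first $t-1$ examples.

\begin{definition}[Adversarial replicability \cite{ABB}]
The learner $\mathcal A$ is \emph{$\rho$-replicable} if for all distributions $\cD_1,\ldots,\cD_T$ on $\cX\times\{0,1\}$,
\[
\Pr\bigl[\mathcal A(S,\xi)=\mathcal A(S',\xi)\bigr]\ge1-\rho,
\]
where $S,S'\sim\cD_1\times\cdots\times\cD_T$ and $\xi$ are independent.
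\end{definition}

The two runs see different points, so agreement is required of the published functions. In particular, the runs must change their hypothesis in exactly the same rounds. Replicability is required for all distributions, including noisy ones. Mistakes are counted on realizable sequences.

\section{Main Results}
We first state the upper bound.

\begin{theorem}[Replicable online learning]\label{thm:upper}
Let $\Ldim(\cH)=d\ge1$, $T\ge2$ and $\rho\in(0,1)$. The learner \alg (Algorithm~\ref{alg:main}) is $\rho$-replicable. For every realizable sequence of length $T$ and every seed, its number of mistakes is
\[
O\left(\frac{d^3(d+\log T)}{\rho^2}\cdot\log^6\frac{2d\log T}{\rho}\right).
\]
\end{theorem}
Since the mistake bound holds for every seed, it also holds when the examples are chosen adaptively. The next theorem shows that the factors $d^3$, $\log T$ and $\rho^{-2}$ are needed simultaneously.

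\begin{theorem}[Lower bound for every class]\label{thm:lower}
Let $\Ldim(\cH)=d\ge2$, $\rho\le1/1600$ and $T\ge d^3/\rho^2$. For every $\rho$-replicable learner there is a realizable sequence of length $T$ on which its expected number of mistakes is
\[
\Omega\left(\frac{d^3}{\rho^2}\log\frac{2T\rho^2}{d^3}\right).
\]
This holds even if replicability is required only when one $h\in\cH$ has zero error on all the $\cD_t$.
\end{theorem}

All implied constants are absolute. For $T\ge\max\{2^d,(d/\rho)^6\}$ the two bounds match up to the factor $\log^6(2d\log T/\rho)$. For $T<2^d$ they can differ by a further factor of up to $d$, and we do not know whether some class requires the term $d^4/\rho^2$. We make no claim of computational efficiency.

Theorem~\ref{thm:lower} also applies to prediction with $n=2^d$ experts, by taking all functions on $d$ points. At $T=\lceil d^3/\rho^2\rceil$ it gives regret $\Omega(\log^3n/\rho^2)$ even when one expert is perfect. At that horizon the bound of \cite{ABB} is $\Omega(\log^2n/\rho^2)$.

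\section{Algorithm}
The learner works in phases. At the start of a phase it draws a hypothesis from a weighted pool of candidates. It publishes that hypothesis until a randomized test, which watches its mistakes, ends the phase.

\paragraph{Parameters.}
Let $b=\lfloor\log_2T\rfloor+1$. In terms of an integer $a$, put
\[
\Lambda=2ad,\quad D=\Lambda+1,\quad K=200ad,\quad\gamma=\frac{\rho}{8K},\quad\lambda=\left\lceil\frac{400a^3}{\gamma^2}\right\rceil,\quad m=\lambda(d+b).
\]
We take $a\ge2$ to be the least integer for which
\begin{equation}\label{eq:a}
e^{-a}\le\frac{\gamma}{200\,mb}.
\end{equation}
As $mb/\gamma$ is bounded by a polynomial in $a,d,b,1/\rho$, we have $a=O(\log(2db/\rho))$. Note that $D\ge2(d+1)$ and $m\ge K^2b\ge D^2$.

\paragraph{The pool.}
A \emph{profile} is a function on $\cF$ of the form $\ell(f)=\nu\{(x,y):f(x)\ne y\}$, where $\nu$ is a finite measure on examples. After round $t$ the learner holds the profile
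\[
\ell_t(f)=\frac1m\,\bigl|\{i\le t:f(x_i)\ne y_i\}\bigr|.
\]
Given a profile $\ell$, the \emph{weight} of $f\in\cF$ is
\[
w_\ell(f)=\exp\bigl(-\ell(f)-a(d-\rk f)\bigr).
\]
Call $f$ \emph{eligible} if $w_\ell(f)>e^{-\Lambda}$. This implies $\ell(f)<\Lambda$. Say that $f$ \emph{covers} $g$ if
\[
\rk f>\rk g,\qquad g\in Q_f,\qquad\text{and}\qquad\ell(f)\le\ell(g)+2(\rk f-\rk g).
\]
The \emph{pool} $\cC(\ell)$ is built by going through the ranks $d,d-1,\ldots,0$. At each rank we admit every eligible function that is not covered by a function already admitted.

We add a symbol $\perp$ of weight $e^{-ad}$, so that there is something to draw on noisy data. The total weight is $Z(\ell)=e^{-ad}+w_\ell(\cC(\ell))$. Let $p_\ell$ be the distribution on $\cC(\ell)\cup\{\perp\}$ proportional to the weights.

\paragraph{The test.}
For $j\ge1$ let $I_j=\{j-2^v+1,\ldots,j\}$, where $2^v$ is the largest power of two dividing $j$. For a sequence $c=(c_1,c_2,\ldots)$ of numbers in $[0,1]$, define
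\[
q_j(c)=\phi\Bigl(\frac1m\sum_{i\le j}c_i\Bigr)\,\phi\Bigl(\frac1\lambda\sum_{i\in I_j}c_i\Bigr),
\qquad
\phi(z)=\begin{cases}0&z<1,\\e^{-a(2-z)}&1\le z\le2,\\1&z>2.\end{cases}
\]
A phase ends after its $j$-th round with probability $q_j(c)$, where $c$ records its mistakes.

\begin{algorithm}[ht]
\caption{\alg (execution stops after round $T$)}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Seed:} independent $\omega_0,\ldots,\omega_{T-1}$ as in Lemma~\ref{lem:draw} for the set $\cF\cup\{\perp\}$, and independent $u_1,\ldots,u_T$ uniform in $[0,1)$.
\STATE Set $t=0$.
\FOR{phase $k=1,\ldots,K$}
\STATE Let $f=\draw(p_{\ell_t},\omega_t)$. If $f=\perp$, replace it by the zero function. Set $j=0$.
\REPEAT
\STATE Increase $t$ and $j$ by one.
\STATE Publish $h_t=f$, receive $(x_t,y_t)$, and set $c_j=\mathbf 1[f(x_t)\ne y_t]$.
\UNTIL{$u_t<q_j(c)$}
\ENDFOR
\IF{the first $t$ examples are realizable}
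\STATE Run a fresh copy of \soa in the remaining rounds.
\ELSE
\STATE Publish the zero function in the remaining rounds.
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Technical Overview}
We compare the learner with a \emph{population run}, in which every count is replaced by its expectation. That run depends on the seed and the distributions, but not on the sample. It plays the role of the frequent hypothesis in \cite{GL}. To follow it, the learner must draw the same hypotheses and end its phases in the same rounds.

\paragraph{Global Stability.}
Different samples can give different pools. The central property of our construction is that a pool carries almost all the weight that \emph{any} other pool could offer.

\begin{lemma}\label{lem:pool}
For all profiles $\ell,\ell'$:
\begin{enumerate}
\item $\cC(\ell)$ is finite, and $e^{-ad}\le Z(\ell)\le e^a$.
\item $w_\ell\bigl(\cC(\ell')\setminus\cC(\ell)\bigr)\le\frac{\gamma}{10}Z(\ell)$.
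\item If $\ell(h)=0$ for some $h\in\cH$, then $p_\ell(\perp)\le1/2$.
\end{enumerate}
\end{lemma}
The proof is in Section~\ref{prf:pool}. We apply part 2 to an empirical profile and its expectation, in both orders. In Section~\ref{prf:stable} this gives the following.

\begin{lemma}\label{lem:stable}
Let $S\sim\cD_1\times\cdots\times\cD_T$, fix $0\le t\le T$, and let $\bar\ell_t=\E\ell_t$. Then $\E\,\TV(p_{\ell_t},p_{\bar\ell_t})\le\gamma$.
\end{lemma}

\paragraph{Mistake Bound.}
We also apply part 2 of Lemma~\ref{lem:pool} to the profiles at the two ends of a phase. It shows that new candidates add little weight, however long the phase lasts. With constant probability the drawn hypothesis outlasts a constant fraction of the pool, and then the total weight drops by a constant factor. So on realizable data $K=O(ad)$ phases almost always suffice. The call to \soa is therefore rare, and we charge it to the probability of failing to replicate.

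\paragraph{Online publishing.}
A direct analogue of the sparse vector test would stop with a probability that grows from $1/T$ to $1$ over $M$ mistakes. Sampling noise of $\sqrt M$ changes this probability by a relative amount of about $\log T/\sqrt M$, so $M$ would be of order $\log^2T/\gamma^2$. Our test can stop only at the end of a dyadic interval that itself holds many mistakes. There are few such intervals, so the stopping probability can start from $e^{-O(a)}$. At most $O(\lambda\log T)$ mistakes can accumulate before one of these intervals ends.

\begin{lemma}\label{lem:stop}
Let $n\le T$.
\begin{enumerate}
\item Let $c\in[0,1]^n$ and $j\le n$. If $q_j(c)>0$ then $\sum_{i\le j}c_i\ge m$. If $q_i(c)<1$ for all $i<j$ then $\sum_{i\le j}c_i\le5m$.
\item Let $u_1,\ldots,u_n$ be independent and uniform in $[0,1)$. Let $J(c)$ be the first $j$ with $u_j<q_j(c)$, or $\infty$ if there is none. If $c$ has independent Bernoulli entries, is independent of the $u_j$, and has mean $\bar c$, then $\Pr[J(c)\ne J(\bar c)]\le\gamma$.
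\end{enumerate}
\end{lemma}
The proof is in Section~\ref{prf:stop}.

\paragraph{The lower bound.}
We reveal the label of one point at a rate of about $\sigma^2/(\theta-t)$, where $\theta$ is a hidden random time. This gives about $\sigma^2$ informative examples at each of $\log T$ scales. A learner that ignores them makes order $\sigma^2\log T$ mistakes. A learner that reacts at distance $v$ from $\theta$ knows $\theta$ only to within about $v/\sigma$. As in the coin problem of \cite{ILPS}, its reaction time then fails to replicate with probability of order $1/\sigma$. These failure probabilities add up along a shattered tree, so we can take $\sigma$ of order $d/\rho$ at each of its levels.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}
We assume Lemmas~\ref{lem:pool}--\ref{lem:stop}, which are proved in the later subsections.

\paragraph{Utility.}
If a phase reaches its $j$-th round, then $q_i(c)<1$ for all $i<j$. By Lemma~\ref{lem:stop}, each phase therefore has at most $5m$ mistakes. On a realizable sequence, any rounds after phase $K$ are handled by \soa. The total is at most
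\[
5Km+d=O\bigl(a^6d^3(d+b)/\rho^2\bigr),
\]
which is the stated bound.

\paragraph{Replicability.}
We first bound the probability of reaching \soa.

\begin{lemma}\label{lem:rare}
For every fixed input sequence, \alg calls \soa with probability at most $\gamma$.
\end{lemma}
\begin{proof}
Write $w_t,\cC_t,Z_t,p_t$ for the objects defined by $\ell_t$. For $t<t'$ we have $w_{t'}\le w_t$ pointwise. So Lemma~\ref{lem:pool} gives
\begin{equation}\label{eq:potential}
Z_{t'}\le e^{-ad}+w_{t'}(\cC_t)+w_t(\cC_{t'}\setminus\cC_t)\le e^{-ad}+w_{t'}(\cC_t)+\frac{\gamma}{10}Z_t.
\end{equation}
In particular $Z_{t'}\le e^{\gamma}Z_t$.

Consider a phase that starts after round $t$, where the first $t$ examples are realizable. Then $p_t(\cC_t)\ge1/2$. For $g\in\cC_t$ let $\tau(g)$ be the first $t'$ with $\ell_{t'}(g)\ge\ell_t(g)+1$, or $\infty$ if there is none. Let $\tau^*$ be the least value, possibly $\infty$, with
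\[
p_t\{g\in\cC_t:\tau(g)\le\tau^*\}\ge1/4.
\]
Call the phase \emph{lucky} if its draw $f$ lies in $\cC_t$ and $\tau(f)\ge\tau^*$. Given the past, this has probability at least $1/4$.

Suppose a lucky phase ends in round $t'$. By Lemma~\ref{lem:stop}, $f$ made at least $m$ mistakes in the phase, so $t'\ge\tau(f)\ge\tau^*$. Hence candidates of total weight at least $Z_t/4$ have lost a factor of at least $e$. By \eqref{eq:potential},
\[
Z_{t'}\le\Bigl(1-\frac{1-1/e}{4}+\frac{\gamma}{10}\Bigr)Z_t\le e^{-1/7}Z_t.
\]

Also call a phase lucky if it never starts, or starts after a non-realizable prefix. The number $N$ of lucky phases then stochastically dominates a binomial variable with parameters $K$ and $1/4$, whose mean is $50ad$. If \soa is called, all $K$ phases ended within a realizable prefix. In that case
\[
e^{-ad}\le e^{a}\cdot e^{\gamma K}\cdot e^{-N/7},
\]
so $N\le7(ad+a+1)\le21ad$. By the Chernoff bound this has probability at most $e^{-50ad/8}\le e^{-a}\le\gamma$.
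\end{proof}

Now fix $\cD_1,\ldots,\cD_T$. The \emph{population run} is Algorithm~\ref{alg:main} with three changes. It uses $\bar\ell_t=\E\ell_t$ in place of $\ell_t$. It uses $\bar c_j=\Pr_{(x,y)\sim\cD_t}[f(x)\ne y]$ in place of $c_j$. After phase $K$ it always publishes the zero function. Its output $\bar{\mathcal A}(\xi)$ is a function of the seed alone.

\begin{lemma}\label{lem:global}
Let $\mathcal A$ be \alg and $S\sim\cD_1\times\cdots\times\cD_T$. Then $\Pr[\mathcal A(S,\xi)\ne\bar{\mathcal A}(\xi)]\le\rho/2$.
\end{lemma}
\begin{proof}
Condition on the event that phase $k$ of the population run starts after round $t<T$. This event depends only on $\omega_0,\ldots,\omega_{t-1}$ and $u_1,\ldots,u_t$. So it is independent of $S$ and of the rest of the seed. We define two bad events for this phase.

The first is that $\draw(p_{\ell_t},\omega_t)\ne\draw(p_{\bar\ell_t},\omega_t)$. By Lemmas~\ref{lem:draw} and~\ref{lem:stable}, its probability is at most $2\gamma$.

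For the second, condition also on $\omega_t$. This fixes the hypothesis $\bar f$ of the population run. The indicators $c_j=\mathbf 1[\bar f(x_{t+j})\ne y_{t+j}]$, for $j\le T-t$, are independent with means $\bar c_j$. The bad event is that $J(c)\ne J(\bar c)$, where both are computed from $u_{t+1},\ldots,u_T$. By Lemma~\ref{lem:stop}, its probability is at most $\gamma$.

If no phase has a bad event, then by induction on $k$ the two runs have the same phases and the same hypotheses in them. Their outputs then coincide unless the real run calls \soa. With Lemma~\ref{lem:rare}, the total failure probability is at most $3K\gamma+\gamma\le\rho/2$.
\end{proof}

Applying Lemma~\ref{lem:global} to $S$ and to $S'$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Take a shattered tree of depth $d$ with root $x_0$, and call the example $(x_0,0)$ the \emph{filler}. Put
\[
k=d-1,\qquad n=\lfloor T/k\rfloor,\qquad R=\lfloor n/20\rfloor,\qquad\sigma=\Bigl\lfloor\frac{k}{1600\rho}\Bigr\rfloor\ge1,\qquad v_0=2\sigma^2.
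\]
For an integer $v$ define
\[
\pi(v)=\begin{cases}\sigma^2\bigl(v^{-1/2}-R^{-1/2}\bigr)^2&v_0\le v\le R,\\0&\text{otherwise.}\end{cases}
\]
Then $\pi(v)\le1/2$. Since $R\ge T/(40k)$, we have $R/(4v_0)\ge8000\,T\rho^2/d^3$. For $v_0\le v\le R/4$ we have $\pi(v)\ge\sigma^2/(4v)$. Therefore
\begin{equation}\label{eq:mu}
\mu:=\sum_v\pi(v)\ge\frac{\sigma^2}{4}\ln\frac{8000\,T\rho^2}{d^3}\ge2.
\end{equation}

\paragraph{The random instance.}
Divide time into $k$ epochs of $n$ rounds, and use the filler in any rounds left over. We walk down the tree, one level per epoch, starting from the child of the root along the edge marked $0$. In an epoch, let $x$ be the point at the current node. Draw $y\in\{0,1\}$ and $\theta\in\{R+1,\ldots,n\}$ uniformly and independently. The distribution in round $t$ of the epoch gives $(x,y)$ with probability $\pi(\theta-t)$, and the filler otherwise. After the epoch we follow the edge marked $y$.

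Every choice of the $k$ pairs $(\theta,y)$ gives a product distribution on which some $h\in\cH$ has zero error. We run the learner twice, with the same seed, on independent samples from it.

\begin{claim}\label{cl:epoch}
Fix an epoch. Condition on the seed, and on the parameters and both samples of the earlier epochs. Then at least one of the following holds.
\begin{enumerate}
\item[(i)] The first run makes at least $\mu/16$ mistakes in the epoch, in expectation.
\item[(ii)] With probability at least $1/(400\sigma)$, the two runs publish different hypotheses in some round of the epoch.
\end{enumerate}
\end{claim}
\begin{proof}
Number the rounds of the epoch $1,\ldots,n$. Under the conditioning, the first run is a deterministic function of its examples in the epoch. Let $o_t$ be the value that its hypothesis in round $t$ would give to $x$ if it received only fillers in the epoch. Let $\tau$ be the first round in which $h_t(x)\ne o_t$, or $\infty$ if there is none. For finite $s$, the event $\tau=s$ depends only on the examples before round $s$, and it fails if they are all fillers.

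Write $P_{\theta,y}(s)=\Pr[\tau=s\mid\theta,y]$. The construction makes sense for every integer $\theta$, and we use this notation for all of them. Call $(\theta,y)$ \emph{unstable} if $P_{\theta,y}(s)<0.9$ for all $s\in\{1,\ldots,n,\infty\}$. Otherwise a unique $s$ has $P_{\theta,y}(s)\ge0.9$. We then call the pair \emph{early} if $s\le\theta-v_0$, and \emph{late} if not.

\emph{Step 1: shifting $\theta$.} Let $s$ be finite, $v=\theta-s\ge v_0$ and $j\ge1$. We claim that
\begin{equation}\label{eq:shift}
|P_{\theta+j,y}(s)-P_{\theta,y}(s)|\le\frac{\sigma j}{2v}.
\end{equation}
A round $t<s$ has $z=\theta-t>v$, and $|\sqrt{\pi(z)}-\sqrt{\pi(z+j)}|\le\sigma j/(2z^{3/2})$. Two Bernoulli laws with means $p,p'\le1/2$ satisfy $\Hel^2\le2(\sqrt p-\sqrt{p'})^2$. So the two laws of the examples before round $s$ satisfy
\[
\Hel^2\le\sum_{z>v}\frac{\sigma^2j^2}{2z^3}\le\frac{\sigma^2j^2}{4v^2},
\]
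which gives \eqref{eq:shift}.

\emph{Step 2: early pairs produce unstable pairs.} Fix $y$. Group the values $\theta\in\{R+1,\ldots,n-2R\}$ for which $(\theta,y)$ is early according to their time $s$. For a nonempty group, let $\theta_s$ be the largest integer with $P_{\theta_s,y}(s)\ge0.9$, and let $v_s=\theta_s-s$. If $\theta\ge s+R$ then only fillers precede round $s$. So $\theta_s$ exists and $v_0\le v_s<R$. The group has at most $v_s$ members.

By \eqref{eq:shift} and the maximality of $\theta_s$, every integer $1\le j\le v_s/(2\sigma)$ satisfies
\[
0.65\le P_{\theta_s+j,y}(s)<0.9.
\]
These pairs $(\theta_s+j,y)$ are unstable, and $R<\theta_s+j\le n$. There are at least $v_s/(4\sigma)$ of them, because $v_s\ge2\sigma$. Different times $s$ give disjoint sets of pairs, because $0.65>1/2$. Hence, over the random choice of $(\theta,y)$,
\begin{equation}\label{eq:early}
\Pr[\text{early}]\le4\sigma\Pr[\text{unstable}]+\frac{2R}{n-R}\le4\sigma\Pr[\text{unstable}]+\frac18.
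\end{equation}

\emph{Step 3: the two cases.} Suppose that $\Pr[\text{unstable}]\ge1/(40\sigma)$. Define $\tau'$ from the hypotheses of the second run, using the same values $o_t$. Given $(\theta,y)$, the times $\tau$ and $\tau'$ are independent. So for an unstable pair they differ with probability at least $0.1$. This gives (ii).

Otherwise \eqref{eq:early} gives $\Pr[\text{late}]\ge3/4$. Let $N$ count the rounds $t$ in which the first run receives $(x,y)$ and $o_t\ne y$. Let $\mu_{\theta,y}$ be its conditional mean. Since $\theta>R$, we have $\mu_{\theta,0}+\mu_{\theta,1}=\mu$. So with probability at least $1/4$ the pair is late and $\mu_{\theta,y}\ge\mu/2\ge1$. Fix such a pair. With probability at least $0.9$, we have $h_t(x)=o_t$ in every round where $(x,y)$ can occur, and then the run makes at least $N$ mistakes. Also $\E N^2\le\mu_{\theta,y}^2+\mu_{\theta,y}\le2\mu_{\theta,y}^2$. By Cauchy--Schwarz, the expected number of mistakes is at least
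\[
\mu_{\theta,y}-\sqrt{0.1\,\E N^2}\ge\mu_{\theta,y}/2\ge\mu/4.
\]
This gives (i).
\end{proof}

\paragraph{Concluding the proof.}
Let $B_i$ be the event that (i) fails in epoch $i$. It is determined before that epoch. Summing over the epoch of the first disagreement, we get
\[
\rho\ge\frac{1}{400\sigma}\sum_{i=1}^k\Pr[B_i\text{ and no disagreement before epoch }i]\ge\frac{1}{400\sigma}\Bigl(\sum_{i=1}^k\Pr[B_i]-\rho k\Bigr).
\]
So $\sum_i\Pr[B_i]\le400\sigma\rho+\rho k\le k/2$. The first run therefore makes at least $k\mu/32$ mistakes in expectation. Its input is realizable and independent of the seed, so some fixed realizable sequence forces as many. The theorem follows from \eqref{eq:mu}, since $k\ge d/2$ and $\sigma\ge k/(3200\rho)$. \qed

\subsection{Proof of Lemma~\ref{lem:pool}}\label{prf:pool}
We begin by showing that every pool is sparse, both overall and inside each set $Q_f$.

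\begin{claim}\label{cl:sparse}
For every profile $\ell$, the pool $\cC(\ell)$ has at most $\Lambda D^{d-s}$ members of rank $s$. For every $f\in\cF$ with $\rk f\ge s$, at most $\Lambda D^{\rk f-s}$ of them lie in $Q_f$.
\end{claim}
\begin{proof}
Split the members of rank $s$ into $\Lambda$ slices according to the integer part of their loss. By parts 1 and 2 of Lemma~\ref{lem:rank}, it suffices to show that no slice contains a good family.

Suppose that $G$ is such a family, and let $g^*=\maj G$. Then $\rk g^*>s$. Wherever $g^*$ errs, more than a $1-1/D$ fraction of $G$ errs. The members of $G$ have loss below $\Lambda=D-1$, so
\[
\ell(g^*)\le\frac{D}{D-1}\max_{g\in G}\ell(g)\le\max_{g\in G}\ell(g)+1.
\]
This has two consequences. First, $\ell(g^*)\le\ell(g)+2$ for every $g\in G$. Second, $g^*$ weighs at least as much as the lightest member of $G$, so it is eligible.

Hence some $f\in\cC(\ell)$ equals $g^*$ or covers it. In both cases
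\[
g^*\in Q_f,\qquad\rk f\ge\rk g^*,\qquad\ell(f)\le\ell(g^*)+2(\rk f-\rk g^*).
\]
By part 3 of Lemma~\ref{lem:rank}, some $g\in G$ agrees with $g^*$ on $A_f$. Then $g\in Q_f$ and $\ell(f)\le\ell(g)+2(\rk f-s)$. So $f$ covers $g$, which contradicts $g\in\cC(\ell)$.
\end{proof}

By \eqref{eq:a} and $m\ge D^2$, we have $D^2e^{-a}\le\gamma/200$. In particular $De^{2-a}\le1/2$. Claim~\ref{cl:sparse} gives $|\cC(\ell)|\le2\Lambda D^d$ and
\[
Z(\ell)\le1+\Lambda\sum_{j\ge0}(De^{-a})^j\le1+2\Lambda\le e^a.
\]
This proves part 1.

If $f$ covers $g$ and their ranks differ by $j$, then
\begin{equation}\label{eq:cover}
w_\ell(g)\le e^{(2-a)j}\,w_\ell(f).
\end{equation}
With respect to $\ell$, each $g\in\cC(\ell')\setminus\cC(\ell)$ is either ineligible or covered by a member of $\cC(\ell)$. We count both kinds by applying Claim~\ref{cl:sparse} to $\ell'$. The ineligible ones have total $w_\ell$-weight at most
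\[
2\Lambda D^de^{-2ad}=2\Lambda(De^{-a})^d\,e^{-ad}\le2D^2e^{-a}\cdot e^{-ad}.
\]
Those covered by a given $f\in\cC(\ell)$ lie in $Q_f$, and have total weight at most
\[
w_\ell(f)\,\Lambda\sum_{j\ge1}(De^{2-a})^j\le15D^2e^{-a}\cdot w_\ell(f).
\]
The sum of these bounds is at most $15D^2e^{-a}Z(\ell)\le\gamma Z(\ell)/10$. This proves part 2.

Finally, if $h\in\cH$ has $\ell(h)=0$, then $w_\ell(h)\ge e^{-ad}$ and $h$ is eligible. Either $h$ is in the pool, or by \eqref{eq:cover} it is covered by a member of at least the same weight. So the pool weighs at least as much as $\perp$, which is part 3. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}\label{prf:stable}
Write $\ell=\ell_t$ and $\bar\ell=\bar\ell_t$. The function $\bar\ell$ is a profile, with measure $\frac1m\sum_{i\le t}\cD_i$. We first rule out candidates whose empirical loss is misleadingly small. The argument is the usual symmetrization, which does not need identical distributions.

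\begin{claim}\label{cl:uniform}
With probability at least $1-2e^{-a}$, every $f\in\cF$ with $\ell(f)<\Lambda$ satisfies $\bar\ell(f)\le\ell(f)+1$.
\end{claim}
\begin{proof}
Let $N(f)=m\ell(f)$ be the number of errors of $f$, let $\bar N(f)$ be its mean, and let $N'(f)$ be the count on an independent copy of the sample. Fix a sample on which some $f$ violates the claim, so that $N(f)<\Lambda m$ and $\bar N(f)>N(f)+m$. The variance of $N'(f)$ is at most $\bar N(f)$. By Chebyshev's inequality,
\[
\Pr\bigl[N'(f)\le N(f)+m/2\bigr]\le\frac{\bar N(f)}{(\bar N(f)-N(f)-m/2)^2}\le\frac{N(f)+m}{(m/2)^2}\le\frac{4D}{m}\le\frac12.
\]
So a violation is at most twice as likely as the event that some $f$ satisfies
\begin{equation}\label{eq:ghost}
N(f)<\Lambda m\qquad\text{and}\qquad\Delta:=N'(f)-N(f)>m/2.
\end{equation}

Fix both samples, and swap their $i$-th examples with probability $1/2$, independently for each $i$. This preserves their joint law. For a fixed $f$, the sum $n=N(f)+N'(f)$ does not change, and $\Delta$ is a sum of at most $n$ independent signs. Under \eqref{eq:ghost},
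\[
\frac{\Delta^2}{n}\ge\frac{\Delta^2}{2\Lambda m+\Delta}\ge\frac{m}{8D}.
\]
By Hoeffding's inequality, \eqref{eq:ghost} has probability at most $e^{-m/(16D)}$ for this $f$.

The class $\cF$ has VC dimension at most $d$. By the Sauer--Shelah lemma it has at most $(2T+1)^d\le e^{2bd}$ patterns on the two samples. Since $m\ge K^2b$ and $D\le3ad$, we have $m/(16D)\ge2bd+a$. A union bound finishes the proof.
\end{proof}

Write $w,\cC,Z,p$ for the objects defined by $\ell$, and use bars for those defined by $\bar\ell$. For nonzero nonnegative vectors $z,z'$, the total variation distance between their normalizations is at most $\|z-z'\|_1/\max\{\|z\|_1,\|z'\|_1\}$. Therefore
\[
\TV(p,\bar p)\le\frac{1}{\bar Z}\sum_{f\in\bar\cC}|w(f)-\bar w(f)|+\frac{w(\bar\cC\setminus\cC)}{Z}+\frac{w(\cC\setminus\bar\cC)}{\bar Z}.
\]
The second term is at most $\gamma/10$ by Lemma~\ref{lem:pool}. On the event of Claim~\ref{cl:uniform} we have $w\le e\bar w$ on $\cC$. The same lemma, with the two profiles exchanged, then bounds the third term by $e\gamma/10$.

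The first term equals $\sum_{f\in\bar\cC}\bar p(f)|Y_f-1|$, where $Y_f=e^{\bar\ell(f)-\ell(f)}$. Here $\bar\cC$ and $\bar p$ do not depend on the sample. For $f\in\bar\cC$ we have $\bar\ell(f)<\Lambda$. Jensen's inequality gives $\E Y_f\ge1$, and the independence of the examples gives
\[
\E Y_f^2\le\exp\Bigl(m\bar\ell(f)\bigl(e^{-2/m}-1+2/m\bigr)\Bigr)\le e^{2\Lambda/m}.
\]
So $\E(Y_f-1)^2\le e^{2\Lambda/m}-1\le4\Lambda/m\le8a/\lambda\le\gamma^2/4$. Altogether,
\[
\E\,\TV(p,\bar p)\le\frac\gamma2+\frac{(1+e)\gamma}{10}+2e^{-a}\le\gamma.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:stop}}\label{prf:stop}

\paragraph{Length of a phase.}
The first assertion holds because $\phi$ vanishes below $1$. For the second, repeatedly remove the lowest nonzero binary digit of $j-1$. This partitions $\{1,\ldots,j-1\}$ into at most $b$ intervals $I_i$ with $i<j$. Each has $q_i(c)<1$, so either $c_1+\cdots+c_i<2m$, or the sum of $c$ over $I_i$ is below $2\lambda$. The intervals of the first kind contribute less than $2m$ together. Hence $\sum_{i\le j}c_i\le2m+2\lambda b+1\le5m$.

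\paragraph{Agreement.}
Let $\bar q_j=q_j(\bar c)$ and $\nu_j=\sum_{i\in I_j}\bar c_i$. We show that for every $j$,
\begin{equation}\label{eq:hazard}
\E|q_j(c)-\bar q_j|\le\frac\gamma2\,\bar q_j+6e^{-a}\nu_j.
\end{equation}
If $\nu_j<1$, then $\bar q_j=0$, and
\[
\E q_j(c)\le\Pr\Bigl[\sum_{i\in I_j}c_i\ge\lambda\Bigr]\le\frac{\nu_j^\lambda}{\lambda!}\le e^{-a}\nu_j.
\]

Now let $\nu_j\ge1$, and put $\epsilon=\gamma/(8a)$. Let $N$ be a sum of independent Bernoulli variables, and let $M\ge\lambda$. Then
\begin{equation}\label{eq:clip}
\Pr\bigl[\,|\min\{N/M,2\}-\min\{\E N/M,2\}|>\epsilon\,\bigr]\le2e^{-\epsilon^2M/5}\le2e^{-a}.
\end{equation}
For $\E N\le2M$ this is Bernstein's inequality. For $\E N>2M$ the event implies $N<(1-\epsilon/2)\E N$, and the Chernoff bound applies.

Define $\tilde q_j$ like $q_j$, with $\phi(z)$ replaced by $\exp(-a(2-\min\{z,2\}))$. Then $0\le\tilde q_j-q_j\le e^{-a}$ on every input. Apply \eqref{eq:clip} to both factors. With probability at least $1-4e^{-a}$, the ratio $\tilde q_j(c)/\tilde q_j(\bar c)$ lies between $e^{-\gamma/4}$ and $e^{\gamma/4}$. In that case
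\[
|q_j(c)-\bar q_j|\le\frac\gamma2\,\tilde q_j(\bar c)+e^{-a}\le\frac\gamma2\,\bar q_j+2e^{-a}.
\]
The remaining event contributes at most $4e^{-a}$, and \eqref{eq:hazard} follows.

If $J(c)\ne J(\bar c)$, then for some $j\le J(\bar c)$ the variable $u_j$ falls between $q_j(c)$ and $\bar q_j$. The event $J(\bar c)\ge j$ depends only on $u_1,\ldots,u_{j-1}$. Therefore
\[
\Pr[J(c)\ne J(\bar c)]\le\sum_{j\le n}\Pr[J(\bar c)\ge j]\cdot\E|q_j(c)-\bar q_j|.
\]
We have $\sum_j\Pr[J(\bar c)\ge j]\,\bar q_j\le1$. Let $n_0\le n$ be the last index with $\Pr[J(\bar c)\ge n_0]>0$. By part 1, $\sum_{i\le n_0}\bar c_i\le5m$. Each index lies in at most one interval $I_j$ of each length, so $\sum_{j\le n_0}\nu_j\le5mb$. By \eqref{eq:hazard} and \eqref{eq:a}, the sum above is at most $\gamma/2+30mb\,e^{-a}\le\gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}\label{prf:rank}
For part 1, let $r=\rk f$, and suppose that $Q_f\cap\cF_s$ shatters a tree of depth $r-s+1$. Take a root-to-leaf path, and a function $g\in Q_f\cap\cF_s$ that realizes it. The points of the path together with $A_f$ form a set $A$ of size at most $d+1-s$. So $\cH[g,A]$ shatters a tree of depth $s$. Attaching these trees at the leaves gives $\Ldim(\cH[f,A_f])\ge r+1$, which contradicts the choice of $A_f$. The same argument, with $r=d$ and the empty set in place of $A_f$, gives $\Ldim(\cF_s)\le d-s$.

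Taking $s=r$ shows that $Q_f\cap\cF_r=\{f\}$. So $f$ is determined by its rank, the finite set $A_f$, and its values there. Hence $\cF$ is countable.

For part 2 it suffices to consider finite families, and we use induction on $k$. A family of dimension $0$ has one member. Let $k\ge1$ and $|G|\ge2$. Since $G$ is not good, some point splits it into two parts of size at least $|G|/D$. One part has dimension at most $k-1$, so it has at most $D^{k-1}$ members. Thus $|G|\le D^k$.

For part 3, let $g^*=\maj G$. On a set $A$ of at most $d+1$ points, fewer than $(d+1)|G|/D\le|G|/2$ members disagree with $g^*$ somewhere. So at least two members agree with $g^*$ on all of $A$. In particular $\cH[g^*,A]=\cH[g,A]$ for some $g\in G$, which shows that $g^*\in\cF_s$. Now let $|A|\le d-s$. Take distinct $g,g'\in G$ that agree with $g^*$ on $A$, and a point $x$ where they differ. Both $\cH[g,A\cup\{x\}]$ and $\cH[g',A\cup\{x\}]$ have dimension at least $s$. Hence $\Ldim(\cH[g^*,A])\ge s+1$. This gives $s<d$ and $g^*\in\cF_{s+1}$. \qed

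\begin{thebibliography}{99}
\bibitem{ABB} S.~Ahmadi, S.~Bhandari and A.~Blum. Replicable online learning. arXiv:2411.13730, 2024.
\bibitem{ALMM} N.~Alon, R.~Livni, M.~Malliaris and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.
\bibitem{AS} O.~Angel and Y.~Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
\bibitem{AFKT} H.~Asi, V.~Feldman, T.~Koren and K.~Talwar. Near-optimal algorithms for private online optimization in the realizable regime. In \emph{ICML}, 2023.
\bibitem{BGH} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar and J.~Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.
\bibitem{BLM} M.~Bun, R.~Livni and S.~Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.
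\bibitem{CSS} T.-H.~H.~Chan, E.~Shi and D.~Song. Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 14(3), 2011.
\bibitem{CLNSS} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os and U.~Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. In \emph{COLT}, 2024.
\bibitem{DSS} D.~Dmitriev, K.~Szab\'o and A.~Sanyal. On the growth of mistakes in differentially private online learning: a lower bound perspective. In \emph{COLT}, 2024.
\bibitem{DNPR} C.~Dwork, M.~Naor, T.~Pitassi and G.~Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.
\bibitem{EKK} H.~Esfandiari, A.~Kalavasis, A.~Karbasi, A.~Krause, V.~Mirrokni and G.~Velegkas. Replicable bandits. In \emph{ICLR}, 2023.
\bibitem{GVW} S.~Geulen, B.~V\"ocking and M.~Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In \emph{COLT}, 2010.
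\bibitem{GKM} B.~Ghazi, R.~Kumar and P.~Manurangsi. User-level differentially private learning via correlated sampling. In \emph{NeurIPS}, 2021.
\bibitem{GL} N.~Golowich and R.~Livni. Littlestone classes are privately online learnable. In \emph{NeurIPS}, 2021. arXiv:2106.13513.
\bibitem{ILPS} R.~Impagliazzo, R.~Lei, T.~Pitassi and J.~Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.
\bibitem{KKMV} A.~Kalavasis, A.~Karbasi, S.~Moran and G.~Velegkas. Statistical indistinguishability of learning algorithms. In \emph{ICML}, 2023.
\bibitem{KT} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{Journal of the ACM}, 49(5), 2002.
\bibitem{LWY} B.~Li, W.~Wang and P.~Ye. The limits of differential privacy in online learning. In \emph{NeurIPS}, 2024.
\bibitem{Lit} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2(4):285--318, 1988.
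\bibitem{Lyu} X.~Lyu. Private learning of Littlestone classes, revisited. In \emph{STOC}, 2026. arXiv:2510.00076.
\bibitem{MS} M.~Malliaris and S.~Shelah. Regularity lemmas for stable graphs. \emph{Transactions of the AMS}, 366(3), 2014.
\bibitem{MY} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
\end{thebibliography}
\end{document}
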